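# Minimax Regret of Certainty-Equivalence Adaptive Control with Polynomially Growing Features and Limited Noise Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** For noise-free discrete-time systems with matched uncertainty and bounded features, recursive proximal learning (RPL) has finite regret, at most linear in the excitation time $T_s$. We determine what is achievable when time-varying features may grow like $\|x\|^q$, $q>1$. We consider certainty-equivalence controllers whose estimate is a deterministic function of past regressors and observations, and is $G$-Lipschitz in the observations. For exponentially incrementally stable nominal dynamics, sufficient excitation and a norm cost, we find the minimax regret from initial states of size $R$. The result is exact up to factors independent of $R$ and $G$, once both exceed fixed thresholds. For fixed $G$, the regret is a power of $R$ given by an explicit recursion. With quadratic growth and $T_s\ge15$, the exponent is $2$, $4$, $16$ and $1536$ for one to four parameters, and RPL attains it. With five or more parameters, the exponent grows exponentially in $T_s$.

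## I. Introduction

An adaptive controller must act while it is still learning, and regret measures what this costs relative to a controller that knows the plant. For matched uncertainty in discrete time, Karapetyan et al. [1] introduced RPL. They showed that its noise-free regret is finite and at most linear in the time $T_s$ needed for sufficient excitation (SE). They obtained a similar bound for recursive least squares with a forgetting factor (RLSFF) under persistent excitation (PE).

These bounds, like the earlier least-squares bounds of [2], assume uniformly bounded features. The recent work [3] allows linear growth. Faster growth changes the problem, because a cancellation error enlarges the state, which enlarges the next regressor and hence the next error.

Superlinear growth has mainly been studied as a question of stability. With one parameter and no noise, least squares is globally stabilizing for growth exponents below $8$ [4], and nonlinear data weighting removes this restriction [5]. With noise, the critical exponent is $4$ [6], [7]. Polynomial criteria cover several parameters [8], and recent extensions treat unknown exponents and input gains [9], [10]. To our knowledge, the optimal noise-free regret under superlinear growth has not been determined.

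The answer depends on how sensitive the estimator may be. An exact interpolant of noise-free data errs at most $p$ times, where $p$ is the number of parameters, but it amplifies observation errors without bound. RPL and RLSFF limit this amplification through their regularizers. We therefore compare all deterministic estimators that use past data and have a given noise gain. In the setting of Section II, we prove three results.

1. Every such estimator obeys an explicit regret lower bound, although no noise is present (Theorem 1).
2. A spectral cut-off attains this bound once the allowed gain exceeds a fixed threshold. RPL with $r$ proximal steps per sample also attains it if $q\le2r$, $q$ is below a threshold $q_p$, and $T_s$ is large enough (Theorem 2).
3. For $p\ge2$, $T_s\ge p$ and a fixed regularizer, the condition $q\le 2r$ is necessary (Theorem 3).

We borrow several ideas. Linear recursions for the logarithm of the state appear in [4], [6]–[8]. Our construction resembles the bounded-noise arguments of [7], [8], with a weakly excited parameter taking the place of the noise. Determinant ratios are a standard tool for least squares [11]. The spectral cut-off and repeated proximal steps are classical regularization methods [12].

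*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_M^2=v^\top Mv$. The eigenvalues of a symmetric matrix are $\lambda_1\ge\dots\ge\lambda_p$. The vectors $e_1,\dots,e_p$ form the standard basis, and $V_j$ is the volume of the unit ball in $\mathbb R^j$, with $V_0=1$.

## II. Problem Statement

As in [1], consider
$$x_{k+1}=f_k(x_k)+B_k(x_k)\big(u_k-\phi_k^\top(x_k)\theta^\star\big),$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $f_k(0)=0$. The unknown $\theta^\star\in\mathbb R^p$ lies within distance $D>0$ of a given $\theta_0$. The certainty-equivalence input $u_k=\phi_k^\top(x_k)\theta_k$ gives
$$x_{k+1}=f_k(x_k)+w_k,\qquad w_k=A_k\tilde\theta_k,$$
where $A_k=B_k(x_k)\phi_k^\top(x_k)$ and $\tilde\theta_k=\theta_k-\theta^\star$.

**Assumption 1.** There are $c_0,c_w\ge1$ and $\rho\in(0,1)$ such that all solutions of $x_{k+1}=f_k(x_k)+w_k$ and $x'_{k+1}=f_k(x'_k)$ satisfy
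$$\|x_k-x_k'\|\le c_0\rho^k\|x_0-x_0'\|+c_w\sum_{i<k}\rho^{k-1-i}\|w_i\|.$$

This is the incremental stability condition of [1], imposed for inputs of every size as in [2]. The next assumption replaces boundedness of the features.

**Assumption 2.** There are $b>0$ and $q>1$ such that $\|B_k(x)\phi_k^\top(x)\|\le b(1+\|x\|)^q$ for all $k$ and $x$.

**Definition 1.** Fix $\delta>0$ and an integer $T_s\ge p-1$. The regressors are *SE* if $\sum_{i=k}^{k+T_s}A_i^\top A_i\succeq\delta I$ for $k=0$. They are *PE* if this holds for every $k\ge0$.

### A. Online Estimation

The observation $y_k=f_k(x_k)+A_k\theta_k-x_{k+1}=A_k\theta^\star$ becomes available at time $k+1$. Let $\Phi_k$ and $Y_k$ stack $A_0,\dots,A_{k-1}$ and $y_0,\dots,y_{k-1}$, and put $H_k=\Phi_k^\top\Phi_k$.

**Definition 2.** An *estimator* is a sequence of deterministic maps $\theta_k=F_k(\Phi_k,Y_k)$, with $F_0=\theta_0$. It has *noise gain at most $G$* if
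$$\|F_k(\Phi,Y)-F_k(\Phi,Y')\|\le G\|Y-Y'\|$$
for all $k\le T_s$ and all $\Phi,Y,Y'$.

Memory, computation and the dependence on $\Phi$ are unrestricted. As for both methods in [1], the estimate $\theta_k$ does not use $A_k$ or later regressors. We study three estimators, each with a parameter $\varepsilon>0$.

* **RPL$_r$** obtains $\theta_k$ from $\theta_{k-1}$ by applying the map $\theta\mapsto(\varepsilon I+H_k)^{-1}(\varepsilon\theta+\Phi_k^\top Y_k)$ a total of $r\ge1$ times. The case $r=1$ is RPL.
* **RLSFF**, with $\lambda\in(0,1)$, minimizes $\varepsilon\|\theta-\theta_0\|^2+\sum_{i<k}\lambda^{-2(i+1)}\|A_i\theta-y_i\|^2$. This is the cost in [1] up to a positive factor.
* **The spectral cut-off** is $\theta_k=\theta_0+H_k^\sharp(\Phi_k^\top Y_k-H_k\theta_0)$. Here $H_k^\sharp$ inverts $H_k$ on its eigenspaces with eigenvalue at least $\varepsilon$, and vanishes on the others.

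The cut-off needs only $H_k$ and $\Phi_k^\top Y_k$, the two sums that RPL already stores.

### B. Regret

Let $x^\star_{k+1}=f_k(x^\star_k)$ with $x_0^\star=x_0$, and define
$$\mathcal R_T=\sum_{k<T}\big(\|x_k\|-\|x_k^\star\|\big).$$
The worst-case regret $\mathcal W(F,R)$ is the supremum of $\mathcal R_T$ over all horizons, all systems satisfying Assumptions 1 and 2, all admissible $\theta^\star$ and all $\|x_0\|\le R$, subject to SE in closed loop. Requiring PE instead defines $\mathcal W^{\rm PE}\le\mathcal W$. The estimator may be designed with knowledge of $R$.

Throughout, $R>1$ and $G\ge1$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $p,q,b,D,c_0,c_w,\rho,T_s,\delta,r,\lambda$. "Large $R$" means that $R$ exceeds such a constant.

Our bounds use the sequence
$$\kappa_j=\begin{cases}q^j,&0\le j\le p,\\ \max\{\kappa_{j-1},\ q(\kappa_{j-1}-\kappa_{j-p})\},&j>p.\end{cases}\tag{1}$$
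Let $S_j=\kappa_1+\dots+\kappa_j$, with $S_j=0$ for $j\le0$, and set
$$\Lambda_j=\frac{R^{\kappa_j}}{G^{S_{j-p}}},\qquad \Lambda^\star(R,G)=\max_{0\le j\le T_s+1}\Lambda_j.\tag{2}$$
We will show that $\Lambda^\star$ is the order of the minimax regret. Put $q_1=\infty$ and, for $p\ge2$,
$$q_p=\min_{z>1}\frac{z}{1-z^{1-p}}=\frac{p^{p/(p-1)}}{p-1}.$$

**Lemma 1.** *Let $z_j=\kappa_j/\kappa_{j-1}$ and $N=\sup\{j\ge1:z_j>1\}$.*

*(i) The ratios satisfy $q=z_1\ge z_2\ge\dots\ge1$.*

*(ii) $N<\infty$ if and only if $q<q_p$. If $q\ge q_p$, then $\kappa_j\ge p^{j/(p-1)}$.*

*(iii) $\Lambda_j=\Lambda_{j-1}^q$ for $1\le j\le p$, and $\Lambda_j=\big(\Lambda_{j-1}/(G\Lambda_{j-p})\big)^q$ for $p<j\le N$.*

*(iv) $\Lambda_j\le\Lambda_{j-1}$ for $j>N$. The smallest maximizer $J$ in (2) satisfies $p\le J\le N$ and $\Lambda_0<\dots<\Lambda_J$.*

*Proof.* We have $z_j=q$ for $j\le p$. For $j>p$,
$$z_j=\max\Big\{1,\ q\Big(1-\frac1{z_{j-1}\cdots z_{j-p+1}}\Big)\Big\}.\tag{3}$$
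The right side is at most $q$ and is nondecreasing in each earlier ratio. Induction gives (i).

If $N=\infty$, the limit $z\ge1$ of the ratios solves $z=q(1-z^{1-p})$. This forces $z>1$, $p\ge2$ and $q\ge q_p$. Conversely, if some $z>1$ satisfies $z\le q(1-z^{1-p})$, then (3) gives $z_j\ge z$ for all $j$. When $q\ge q_p$, we may take $z=p^{1/(p-1)}$. This proves (ii).

For $p<j\le N$, the second term attains the maximum in (1). Summing (1) therefore gives $S_j=q(1+S_{j-1}-S_{j-p})$ for $1\le j\le N$. Comparing the exponents of $R$ and $G$ yields (iii).

Finally, for $j>p$,
$$\log\frac{\Lambda_j}{\Lambda_{j-1}}=\kappa_{j-p}(\chi_j\log R-\log G),\qquad \chi_j=(z_j-1)z_{j-1}\cdots z_{j-p+1}.\tag{4}$$
The numbers $\chi_j$ are nonincreasing and vanish for $j>N$. Thus $\Lambda_j$ increases strictly at least up to $j=p$, and never increases again once it has stopped. This proves (iv). ∎

## III. A Lower Bound for Estimators of Limited Gain

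Fix an estimator with noise gain at most $G$, and take $J$ from Lemma 1(iv). We use a scalar system, which embeds in any dimensions $n,m$ by padding with zeros. Its regressors grow rapidly but remain almost orthogonal to one direction until time $J-1$.

### A. A Hidden Direction in Parameter Space

Let $d=p-1$ and define
$$\beta=\frac{V_pD}{2^{J+3}V_{p-1}},\qquad \eta=J^{-3/2}\min\Big\{\frac14,\frac{\beta}{2D}\Big\},$$
$$\gamma_0=\min\{1,b/2\},\qquad\gamma_{k+1}=\min\{1,\tfrac b2(\beta\eta\gamma_k)^q\}.$$
Since $J\le T_s+1$, the numbers $\beta,\eta,\gamma_0,\dots,\gamma_{J-1}$ are bounded below by a constant $c$.

For $0\le k\le J-2$ and signs $\xi_k\in\{-1,1\}$, put $i(k)=1+(k\bmod d)$ and
$$\tau_k=\begin{cases}\eta,&k<d,\\ \eta/(G\Lambda_{k+1-d}),&k\ge d,\end{cases}\qquad \sigma_k=\sigma_{k-d}+\xi_k\tau_k,\qquad h_k=e_{i(k)}+\sigma_ke_p,$$
where $\sigma_k=0$ for $k<0$. If $p=1$, then $J=1$ and this range of $k$ is empty. Set $h_{J-1}=e_p$, and $h_k=h_{k-p}$ for $k\ge J$. The intended regressors are $A_k=a_k^\top$, with
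$$a_k=\gamma_k\Lambda_{k+1}h_k\quad(k<J),\qquad a_k=\tfrac b2h_k\quad(k\ge J).$$
Note that $|\sigma_k|\le J\eta$ and $\|h_k\|\le2$.

**Lemma 2.** *There is a $\theta^\star$ with $\|\theta^\star-\theta_0\|\le D$ such that, for every choice of signs and every $k<J$, these regressors give $|e_p^\top\tilde\theta_k|\ge\beta$.*

*Proof.* Fix $k<J$ and $\xi_0,\dots,\xi_{k-1}$, which determine $\Phi_k$. Define
$$v_k=e_p-\sum_{t=\max\{0,k-d\}}^{k-1}\sigma_te_{i(t)}.$$
Then $e_p^\top v_k=1$ and $\|v_k-e_p\|\le J^{3/2}\eta\le1/4$. For $t<k$, let $t'$ be the last index below $k$ that is congruent to $t$ modulo $d$. We have
$$a_t^\top v_k=\gamma_t\Lambda_{t+1}(\sigma_t-\sigma_{t'}).\tag{5}$$
Since $\Lambda_0<\dots<\Lambda_J$,
$$|\sigma_t-\sigma_{t'}|\le\tau_{t+d}+\tau_{t+2d}+\dots+\tau_{t'}\le\frac{J\eta}{G\Lambda_{t+1}}.$$
Hence $\|\Phi_kv_k\|\le J^{3/2}\eta/G\le1/(4G)$.

Call $\theta$ *bad* if $|e_p^\top(F_k(\Phi_k,\Phi_k\theta)-\theta)|<\beta$. The bad set is open. If both $\theta$ and $\theta+\alpha v_k$ are bad, the gain bound gives
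$$|\alpha|\le2\beta+G|\alpha|\,\|\Phi_kv_k\|\le2\beta+|\alpha|/4.$$
So the bad set meets each line parallel to $v_k$ in a set of length at most $4\beta$. By Fubini's theorem, its volume inside the parameter ball is at most $4\beta V_{p-1}D^{p-1}$.

There are fewer than $2^J$ choices of $k$ and preceding signs. Together, their bad sets cover at most half of the ball. Any remaining point can serve as $\theta^\star$. ∎

### B. Closed-loop Analysis

**Theorem 1.** *For large $R$ and all $G\ge1$, every estimator with noise gain at most $G$ satisfies*
$$\mathcal W(F,R)\ge c\,\Lambda^\star(R,G).$$
*If $\delta\le b^2/16$, the same bound holds for $\mathcal W^{\rm PE}$.*

*Proof.* Take $\theta^\star$ from Lemma 2, $f_k=0$, $B_k=1$, $x_0=R$ and
$$\phi_k(x)=\min\Big\{1,\frac{b(1+|x|)^q}{\|a_k\|}\Big\}\,a_k.$$
Assumptions 1 and 2 hold. We choose the signs successively so that
$$b|x_k|^q\ge2\gamma_k\Lambda_{k+1},\qquad 0\le k<J.\tag{6}$$
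This inequality ensures that $\phi_k(x_k)=a_k$. It holds for $k=0$.

Suppose that (6) holds up to some $k\le J-2$. The estimate $\theta_k$ does not depend on $\xi_k$. By Lemma 2, the two possible values of $h_k^\top\tilde\theta_k$ differ by at least $2\beta\tau_k$. One sign therefore gives
$$|x_{k+1}|\ge\beta\gamma_k\Lambda_{k+1}\tau_k=\beta\eta\gamma_k\Lambda_{k+2}^{1/q},$$
where the equality is Lemma 1(iii). The definition of $\gamma_{k+1}$ now yields (6) for $k+1$.

At time $J-1$ the regressor points along $e_p$. Since $x_k^\star=0$ for $k\ge1$, we obtain
$$\mathcal R_{J+1}\ge|x_J|\ge\beta\gamma_{J-1}\Lambda_J\ge c\Lambda^\star.$$

It remains to check excitation. The matrix with rows $h_{J-p}^\top,\dots,h_{J-1}^\top$ is within $1/4$ of a permutation matrix, so its smallest singular value is at least $1/2$. For large $R$, all amplitudes $\gamma_k\Lambda_{k+1}\ge\gamma_kR$ with $k<J$ exceed $\max\{2\sqrt\delta,b/2\}$. Since $J-1\le T_s$, SE follows.

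For $k\ge J$ we have $\|a_k\|\le b$, so again $\phi_k(x_k)=a_k$. The last $p$ steps of every window of length $T_s+1$ contain the same $p$ directions, with amplitudes at least $b/2$. This gives PE when $\delta\le b^2/16$. ∎

## IV. Recursive Methods That Attain the Bound

In the next two subsections we set $\varepsilon=G^{-2}$ and write
$$M_k=I+G^2H_k,\qquad\mu_k=\lambda_p(M_k),\qquad C_0=2^{q/2}D.$$

### A. The Error in Parameter Space

**Lemma 3.** *The cut-off, RPL$_r$ and RLSFF have noise gains at most $G$, $rT_sG/2$ and $\lambda^{-T_s}G/2$, respectively. The inequality*
$$\|\tilde\theta_k\|_{M_k}\le C_0\,\mu_k^{(1-q)/2},\qquad k\ge0,\tag{7}$$
*holds for the cut-off for every $q>1$, for RPL$_r$ if $q\le2r$, and for RLSFF if $q\le2$.*

*Proof.* The singular value decomposition gives $\|H_k^\sharp\Phi_k^\top\|\le G$ and $\|(\varepsilon I+H_k)^{-1}\Phi_k^\top\|\le G/2$. Each proximal step is nonexpansive in $\theta$, and so adds at most $G/2$ to the gain. RLSFF is one such step applied to data rescaled by factors of at most $\lambda^{-k}$. This proves the gain bounds.

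For the cut-off, $\tilde\theta_k$ is the projection of $\tilde\theta_0$ onto the eigenspaces of $M_k$ with eigenvalue below $2$. Thus $\|\tilde\theta_k\|_{M_k}\le\sqrt2D$, and $\tilde\theta_k=0$ if $\mu_k\ge2$.

For RPL$_r$, we have $\tilde\theta_k=M_k^{-r}\tilde\theta_{k-1}$, so $\|\tilde\theta_k\|_{M_k}\le D\mu_k^{1/2-r}$.

For RLSFF, we have $\tilde\theta_k=(M_k')^{-1}\tilde\theta_0$, where
$$M_k'=I+G^2\sum_{i<k}\lambda^{-2(i+1)}A_i^\top A_i\succeq M_k.$$
Hence $\|\tilde\theta_k\|_{M_k}\le\|\tilde\theta_k\|_{M_k'}\le D\mu_k^{-1/2}$. In each case (7) follows. ∎

### B. Closed-loop Analysis

Call a time $t$ a *record* if $\|w_t\|>\max\{R,\|w_0\|,\dots,\|w_{t-1}\|\}$. The next lemma needs no excitation. Its proof uses the sequence (1), read backwards, as a set of multipliers.

**Lemma 4.** *Let Assumptions 1 and 2 and inequality (7) hold, with $\|x_0\|\le R$ and $R\ge eC_0$. If $t$ is the $K$th record, then $\|w_t\|\le C(K)\Lambda_K$, where $C(K)$ depends only on $K$ and the fixed constants. If $q<q_p$, there are at most $C$ records.*

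*Proof.* Let $t_1<\dots<t_K$ be the first $K$ records, and put
$$L_0=\log(R/C_0)\ge1,\qquad L_j=\log(\|w_{t_j}\|/C_0),$$
$$g_j=G\,A_{t_j}^\top\frac{w_{t_j}}{\|w_{t_j}\|},\qquad Q_j=I+\sum_{i=1}^jg_ig_i^\top.$$
The $L_j$ increase, and $Q_{j-1}\preceq M_{t_j}$. Comparing with the zero solution in Assumption 1 gives $1+\|x_{t_j}\|\le Ce^{L_{j-1}}$. Hence $\|g_j\|\le C_1Ge^{qL_{j-1}}$ for a constant $C_1$.

Write $\omega_K=\frac12\log(1+KC_1^2)$. For $i\le j$, the matrix $Q_j-Q_{j-i+1}$ has rank at most $i-1$, so $\lambda_i(Q_j)\le\lambda_1(Q_{j-i+1})$. It follows that
$$\tfrac12\log\lambda_i(Q_j)\le\begin{cases}qL_{j-i}+\log G+\omega_K,&i\le j,\\0,&i>j.\end{cases}\tag{8}$$

Split $\frac12\log\det Q_j=E_j+s_j$, where $s_j=\frac12\log\lambda_p(Q_j)\ge0$ and $E_j$ collects the other $p-1$ eigenvalues. The Cauchy–Schwarz inequality, the rank-one determinant formula and (7) give
$$GC_0e^{L_j}=g_j^\top\tilde\theta_{t_j}\le\|g_j\|_{Q_{j-1}^{-1}}\|\tilde\theta_{t_j}\|_{Q_{j-1}}\le\Big(\frac{\det Q_j}{\det Q_{j-1}}\Big)^{1/2}C_0e^{(1-q)s_{j-1}}.$$
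Taking logarithms,
$$L_j+\log G\le E_j-E_{j-1}+s_j-qs_{j-1}.\tag{9}$$

Set $\kappa_i=0$ for $i<0$. Multiply (9) by $\kappa_{K-j}$ and sum over $j$, using $E_0=s_0=0$. For $1\le j<K$, the coefficient of $s_j$ is $\kappa_{K-j}-q\kappa_{K-j-1}$, which is nonpositive by Lemma 1(i). Therefore
$$\sum_{j=1}^K\kappa_{K-j}(L_j+\log G)\le s_K+\sum_{j=1}^K(\kappa_{K-j}-\kappa_{K-j-1})E_j.$$

All coefficients on the right are nonnegative, so we may insert (8). After telescoping, $L_{K-i}$ has coefficient $q(\kappa_{i-1}-\kappa_{i-p})+q\mathbf 1_{i=p}$ on the right, for $0\le i\le K$. The term $\log G+\omega_K$ has coefficient
$$\Omega=\sum_{i=1}^{p-1}\kappa_{K-i}+\mathbf 1_{K\ge p}.$$
This number satisfies $\Omega\le p\kappa_K$ and $\sum_{i=0}^{K-1}\kappa_i-\Omega=S_{K-p}$. Adding $\kappa_KL_0$ to both sides and rearranging gives
$$\sum_{i=0}^K\pi_iL_{K-i}\le\kappa_KL_0-S_{K-p}\log G+p\kappa_K\omega_K,\tag{10}$$
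where $\pi_i=\kappa_i-q(\kappa_{i-1}-\kappa_{i-p})-q\mathbf 1_{i=p}$.

By (1), $\pi_0=1$ and every $\pi_i\ge0$. Keeping only the term $L_K$ in (10) proves the first claim.

If $q<q_p$, then $N<\infty$ and $\pi_i=\kappa_N$ for $i\ge N+p$. For $K\ge N+p$, inequality (10) implies $(K-N-p+1)L_0\le L_0+p\omega_K$. Since $L_0\ge1$,
$$K\le N+p+\tfrac p2\log(1+KC_1^2),$$
which bounds $K$ by a constant. ∎

**Theorem 2.** *Let $\varepsilon=G^{-2}$ with $G\ge1$, and let $R$ be large.*

*(i) If $G\ge\delta^{-1/2}$, the spectral cut-off satisfies $\mathcal W\le C\Lambda^\star(R,G)$.*

*(ii) Suppose that $q<q_p$ and $T_s\ge N-1$. If $q\le2r$, then RPL$_r$ satisfies $\mathcal W\le C\Lambda^\star(R,G)$. If $q\le2$, then RLSFF satisfies $\mathcal W^{\rm PE}\le C\Lambda^\star(R,G)$.*

*Proof.* Assumption 1 gives $\mathcal R_T\le\frac{c_w}{1-\rho}\sum_k\|w_k\|$, so it suffices to bound this sum.

In case (i), $\varepsilon\le\delta$, and SE gives $w_k=0$ for $k>T_s$. There are thus at most $T_s+1$ nonzero terms and at most $T_s+1$ records. By Lemma 4 and $\Lambda_0=R$, each term is at most $C\Lambda^\star$.

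In case (ii), Lemmas 4 and 1(iv) give $\|w_k\|\le C\Lambda^\star\le CR^{\kappa_N}$ for all $k$. Consequently $\|A_k\|\le CR^{q\kappa_N}$. For $k>T_s$, the error formulas in Lemma 3 yield
$$\|\tilde\theta_k\|\le\begin{cases}D(1+\delta)^{-(k-T_s)}&\text{for RPL}_r\text{ under SE},\\ D\delta^{-1}\lambda^{2(k-T_s)}&\text{for RLSFF under PE}.\end{cases}$$
Hence $\sum_{k\ge k_1}\|w_k\|\le1$ for some $k_1\le C\log R$.

For the earlier steps, (7) gives
$$\frac{\det M_{k+1}}{\det M_k}\ge1+G^2\|A_kM_k^{-1/2}\|^2\ge1+\frac{G^2\|w_k\|^2}{C_0^2}.$$
For large $R$, a step with $\|w_k\|>\sqrt R$ therefore multiplies the determinant by at least $\sqrt{GR}$. Since $\det M_{k_1}\le(GR)^C$, at most $2C$ such steps precede $k_1$. Altogether,
$$\sum_k\|w_k\|\le C\Lambda^\star+k_1\sqrt R+1,$$
and the last two terms are at most $CR\le C\Lambda^\star$. ∎

### C. The Number of Proximal Steps

The condition $q\le2r$ cannot be dropped. If it fails, exciting the hidden direction one step early increases the next regressor by more than it reduces the parameter error.

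**Theorem 3.** *Let $p\ge2$, $T_s\ge p$ and $q>2r$. Fix $\varepsilon>0$, allow the constants to depend on it, and put $J=\min\{N,T_s+1\}$. For large $R$, RPL$_r$ satisfies*
$$\mathcal W\ge c\,R^{\kappa_J+(q-2r)\kappa_{J-p}}.$$
*The same holds for RLSFF with $r=1$. If $\delta\le b^2/16$, both bounds also hold for $\mathcal W^{\rm PE}$.*

*Proof.* Use the construction of Section III, with $G\ge1$ a fixed bound on the estimator's gain. For large $R$, (4) shows that its index $J$ is the one stated, and $\Lambda_j$ is a constant multiple of $R^{\kappa_j}$. Since $q>2$ and $p\ge2$, we have $q(q^p-q)>q^p$. Thus $J\ge p+1$.

Replace $\tau_{J-2}$ by $\eta$. The conclusion of Lemma 2 remains valid for $k\le J-2$, so one choice of $\xi_{J-2}$ gives $|x_{J-1}|\ge\beta\eta\gamma_{J-2}\Lambda_{J-1}$. The next regressor may therefore have amplitude $\gamma_{J-1}\Lambda_{J-1}^q$.

Let $v=v_{J-1}$. By (5), $a_t^\top v=0$ for $J-p\le t\le J-2$, and $|a_t^\top v|\le J\eta\Lambda_{J-p}$ for $t<J-p$.

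Write $\tilde\theta_{J-1}=M^{-r}\vartheta$ as in Lemma 3, with $\varepsilon^{-1}$ in place of $G^2$. Here $\vartheta=\tilde\theta_{J-2}$ for RPL$_r$, and $\vartheta=\tilde\theta_0$ for RLSFF. In both cases
$$v^\top Mv\le CR^{2\kappa_{J-p}},\qquad\|\vartheta\|\le D,\qquad|v^\top\vartheta|\ge\beta-D\|v-e_p\|\ge\beta/2.$$
Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue at most $\bar\mu=(4D/\beta)^2v^\top Mv$. Then $\|(I-\Pi)v\|\le\beta/(4D)$, so $|v^\top\Pi\vartheta|\ge\beta/4$. Since $\|v\|\le2$,
$$\|\tilde\theta_{J-1}\|\ge\bar\mu^{-r}\|\Pi\vartheta\|\ge cR^{-2r\kappa_{J-p}}.$$

Now take $h_{J-1}=e_p\pm\tilde\theta_{J-1}/(4\|\tilde\theta_{J-1}\|)$ and $a_{J-1}=\gamma_{J-1}\Lambda_{J-1}^qh_{J-1}$. One sign gives $|h_{J-1}^\top\tilde\theta_{J-1}|\ge\|\tilde\theta_{J-1}\|/4$, and hence
$$|x_J|\ge cR^{q\kappa_{J-1}-2r\kappa_{J-p}}=cR^{\kappa_J+(q-2r)\kappa_{J-p}}.$$
The matrix of the last $p$ directions is within $1/2$ of a permutation matrix. The excitation argument of Theorem 1 therefore applies unchanged. ∎

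### D. Analysis of the Bounds

For large $R$ and $G\ge\max\{1,\delta^{-1/2}\}$, Theorems 1 and 2(i) give
$$c\,\Lambda^\star(R,G)\le\inf_{F:\ \text{gain}\le G}\mathcal W(F,R)\le C\,\Lambda^\star(R,G).$$
Multiplying $G$ by a constant changes $\Lambda^\star$ by at most a constant factor. Under the conditions of Theorem 2(ii), RPL$_r$ is thus optimal for its own noise gain, uniformly over $0<\varepsilon\le1$.

For fixed $G$, the minimax regret has order $R^{\kappa_{T_s+1}}$. If $q<q_p$, the exponent stops increasing once $T_s\ge N-1$. If $q\ge q_p$, it is at least $p^{(T_s+1)/(p-1)}$. In that range, no estimator whose gain is independent of $R$ admits a bound $C(T_s)R^\alpha$ with $\alpha$ independent of $T_s$.

By (4), the exponent falls to its least value $q^p$ when $G\ge R^{q^p-q^{p-1}-q}$. This value is the cost of $p$ consecutive errors, each of which raises the size of the state to the power $q$.

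## V. Numerical Examples

The following values are computed exactly from (1) and (2). For quadratic growth, fixed gain and $T_s\ge N-1$, we obtain:

| Parameters $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $N$ | 1 | 2 | 5 | 16 |
| Minimax exponent of $R$ | 2 | 4 | 16 | 1536 |

RPL attains all four exponents. For $p=4$, the sequence $\kappa_0,\dots,\kappa_{16}$ is
$$1,2,4,8,16,28,48,80,128,200,304,448,640,880,1152,1408,1536.$$
Since $q_p\le q_5<2$ for $p\ge5$, the exponent grows exponentially in $T_s$ from five parameters on.

For $p=4$, $q=2$ and $T_s\ge15$, allowing the gain $G=R^\nu$ gives the following trade-off:

| $\nu$ | 0 | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|---|
| Minimax exponent of $R$ | 1536 | 366 | 92 | 38 | 24 | 18 | 16 |

For cubic growth with $p=2$, fixed gain and $T_s\ge3$, the minimax exponent is $27$. Two proximal steps per sample attain it. By Theorem 3, the exponents of RPL and RLSFF are at least $36$.

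## VI. Conclusion

We determined the order of the minimax regret, jointly in the initial state and the noise gain, for certainty-equivalence control with polynomially growing features. Below the threshold $q_p$, and for large enough $T_s$, RPL is optimal up to quadratic growth, and additional proximal steps extend this to faster growth.

The hard features are time-varying and depend on $R$ and the estimator. The constants depend on $T_s$, and we do not claim that Theorem 3 is tight. The lower bound does not cover estimators that use the current regressor, or controllers that are not of certainty-equivalence form. Those classes, and fixed polynomial feature maps, are left open.
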